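# A Short Proof of the Asymptotic Optimality of Probabilistic Neural Networks in a Time-Varying Environment

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rutkowski showed in 2004 that recursive probabilistic neural networks (PNNs) approach the Bayes risk, in the mean and with probability one, even when the distribution of the patterns changes with time. This paper gives a simpler proof. 1) The estimation error is split into a deterministic part, which carries all the drift and bias, and a centered part, which carries neither. Convexity controls the first and one Pythagorean identity controls the second. 2) The argument is self-contained and uses no theorem on martingales or stochastic approximation. 3) It works under weaker assumptions than the original ones, and so widens the admissible nonstationarity for Parzen and Hermite networks.**

***Index Terms*—Asymptotic optimality, orthogonal series, Parzen kernel, pattern classification, probabilistic neural networks, time-varying environment.**

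## I. Introduction

THE probabilistic neural network of Specht [10] assigns a pattern to the class with the largest kernel estimate of the discriminant function. For a stationary source, the convergence of such rules to the Bayes risk is classical [14]. Rutkowski [8] extended it to priors and class densities that change at every step and need not tend to any limit. His main theorem states that the recursive PNN is weakly, or strongly, asymptotically optimal. It consists of Theorem 4 of [8] together with Theorems 1 and 2 and Corollary 1, which verify the hypotheses of that theorem. We prove all four statements.

The proof in [8] imports three results. The first is a conditional inequality with five terms and four auxiliary constants [8, (125)], obtained by the method of [7]. The second is a convergence lemma for random processes due to Braverman and Rozonoer [1]. The third is a risk bound adapted from Wolverton and Wagner [14].

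Other tools are available for the second step. One is the Robbins–Siegmund theorem [6]. Another is the theorem of Neri, Pischke, and Powell [4], who construct a supermartingale and use Ville's inequality to pass from mean to almost sure convergence. Both still need the conditional inequality as input. Norkin and Kirilyuk [5] prove pointwise tracking of bounded Hölder densities by projected Parzen estimates, using martingale convergence and a Lyapunov-type lemma. Their Theorem 3 already combines a summability condition on the variance with mere limit conditions on the drift and bias, as our Theorem 2 does. PNNs for data streams are also treated in the monograph [9], whose proofs we have not examined.

The contribution of this paper is as follows.

1) We center the estimate at its own expectation. The time variation then enters only a deterministic recursion, and the conditional inequality is not needed.
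2) We obtain both kinds of convergence from one identity and one numerical lemma, both proved here.
3) We remove a factor $a_n^{-2}$ from the conditions on the bias, where $a_n$ is the gain. We also show that strong optimality requires no more of the bias and drift than weak optimality does.

The individual devices are known. Separating the deterministic and random errors of a linear recursion is standard; see [12] and [2] for moving targets. Lemma 1 is a familiar fact about sequences [15]. The first-exit argument is Kolmogorov's [3], and its use after mean convergence parallels [4]. The localized comparison of risks goes back to [14]. What we offer is an arrangement in which these devices prove the whole theorem in about a page.

Section II treats the learning procedure. Sections III and IV describe the classification problem and state the main theorem. Sections V and VI specialize it to particular kernels and to shifting densities, and Section VII compares the proofs. All proofs are in the Appendix.

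## II. Preliminaries on Learning in a Time-Varying Environment

Let $(X_n,Y_n)$, $n\ge1$, be independent pairs, where $X_n$ has density $f_n$ on a Borel set $A\subset\mathbb R^p$ and $Y_n$ is real. The norm of $L_2(A)$ is written $\|\cdot\|$. The function to be tracked is

$$R_n(x)=f_n(x)E[Y_n\mid X_n=x].$$

Take Borel kernels $K_n$ on $A\times A$ and gains satisfying

$$a_n>0,\qquad a_n\to0,\qquad \sum_n a_n=\infty. \tag{1}$$

With $Z_n(x)=Y_nK_n(x,X_n)$, the learning procedure is

$$\widehat R_n=(1-a_n)\widehat R_{n-1}+a_nZ_n,\qquad \widehat R_0=0. \tag{2}$$

Put $r_n(x)=EZ_n(x)$. We measure the variance, the bias, and the drift relative to the gain by

$$v_n=E\|Z_n-r_n\|^2,\qquad \beta_n=\|r_n-R_n\|^2,\qquad \delta_n=a_n^{-2}\|R_{n+1}-R_n\|^2. \tag{3}$$

For a fixed $k\ge0$, the error of predicting $k$ steps ahead is

$$I_{n,k}=\|\widehat R_n-R_{n+k}\|^2.$$

As is implicit in [8], we assume throughout that $r_n$ exists and that $EI_{n,0}<\infty$ for large $n$. This holds, for example, if all $\|R_n\|$ and $E\|Z_n\|^2$ are finite.

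*Definition 1:* A nonnegative sequence $c_n$ is *negligible* if $c_n\le c_n'+c_n''$ for large $n$, where $c_n',c_n''\ge0$ and

$$c_n'\to0,\qquad \sum_n a_nc_n''<\infty.$$

Sums and positive multiples of negligible sequences are negligible, and every negligible sequence satisfies $a_nc_n\to0$.

*Lemma 1:* Let $c_n$ be negligible. If, for all large $n$, the numbers $x_n$ are finite and nonnegative and

$$x_n\le(1-a_n)x_{n-1}+a_nc_n,$$

then $x_n\to0$.

*Theorem 1:* If $\beta_n$, $\delta_n$, and $a_nv_n$ are negligible, then $EI_{n,k}\to0$.

*Theorem 2:* If $\beta_n$ and $\delta_n$ are negligible and $\sum_n a_n^2v_n<\infty$, then $I_{n,k}\to0$ with probability one.

*Remark 1:* In our notation, the assumptions of Theorems 1 and 2 of [8] are, respectively,

$$a_nv_n\to0,\qquad a_n^{-2}\beta_n\to0,\qquad \delta_n\to0, \tag{4}$$

$$\sum_n a_n^2v_n<\infty,\qquad \sum_n a_n^{-1}\beta_n<\infty,\qquad \sum_n a_n\delta_n<\infty. \tag{5}$$

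Since $a_n\le1$ eventually, (4) implies the assumptions of our Theorem 1, and (5) implies those of our Theorem 2. The case $k=0$ thus gives Theorems 1 and 2 of [8], and the case $k\ge1$ gives its Corollary 1.

## III. Problem Description and Classification Rules

Let $(X_n,V_n)$ be independent pairs consisting of a pattern $X_n\in A$ and a class $V_n\in\{1,\dots,M\}$. At time $n$, class $m$ has prior probability $p_{mn}$ and density $f_{mn}$. Its discriminant function is $d_{mn}=p_{mn}f_{mn}$, so the density of $X_n$ is $f_n=\sum_m d_{mn}$. A measurable rule $\varphi$ errs at time $n$ with probability

$$L_n(\varphi)=1-\int d_{\varphi(x),n}(x)\,dx. \tag{6}$$

The minimum $L_n^*$ is attained by choosing, at each $x$, a class that maximizes $d_{mn}(x)$.

Fix $k\ge1$. The pattern $X_{n+k}$ is to be classified from the first $n$ pairs. For $Y_n=\mathbf 1\{V_n=m\}$ we have $R_n=d_{mn}$, and (2) becomes the PNN

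$$\widehat d_{mn}(x)=(1-a_n)\widehat d_{m,n-1}(x)+a_n\mathbf 1\{V_n=m\}K_n(x,X_n),\qquad \widehat d_{m0}=0. \tag{7}$$

Denote the corresponding quantities (3) by $v_{mn}$, $\beta_{mn}$, and $\delta_{mn}$. The gains and kernels may depend on $m$. The empirical rule is

$$\widehat\varphi_n(x)\in\arg\max_m\widehat d_{mn}(x), \tag{8}$$

with ties broken in any measurable way. By independence, $L_{n+k}(\widehat\varphi_n)$ is its probability of error given the learning sequence. Its excess risk is

$$\Delta_n=L_{n+k}(\widehat\varphi_n)-L_{n+k}^*\ge0.$$

*Definition 2 ([8]):* Rule (8) is *weakly asymptotically optimal* if $E\Delta_n\to0$. It is *strongly asymptotically optimal* if $\Delta_n\to0$ with probability one.

## IV. Asymptotic Optimality of the Classification Rules

We use the localization condition [8, (67), (68)], in which $\mu$ is Lebesgue measure.

**(L)** For every $\varepsilon>0$ there are a constant $C$ and Borel sets $\chi_n\subset A$ such that, for all $n$,

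$$\mu(\chi_n)\le C,\qquad \int_{\chi_n}f_{n+k}(x)\,dx\ge1-\varepsilon.$$

The next statement contains Theorem 4 of [8]. It holds for any jointly measurable estimates $\widehat d_{mn}$ computed from the first $n$ pairs.

*Theorem 3:* Assume (L) and put $J_n=\sum_m\|\widehat d_{mn}-d_{m,n+k}\|^2$. For $\varepsilon$ and $C$ as in (L) and every $\lambda>0$,

$$\Delta_n\le\varepsilon+C\lambda+\frac2\lambda J_n. \tag{9}$$

Consequently, rule (8) is weakly asymptotically optimal if $EJ_n\to0$, and strongly asymptotically optimal if $J_n\to0$ with probability one.

*Theorem 4 (main theorem):* Assume (1) and (L), and let $\beta_{mn}$ and $\delta_{mn}$ be negligible for each $m$.

A. If $a_nv_{mn}$ is negligible for each $m$, then the PNN (7), (8) is weakly asymptotically optimal.

B. If $\sum_n a_n^2v_{mn}<\infty$ for each $m$, then it is strongly asymptotically optimal.

In particular, under (1) and (L), conditions (4) for each class give weak optimality, and conditions (5) give strong optimality.

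## V. Procedures Based on Parzen Kernels and Orthogonal Series

In this section we assume (1) and (L), that all $f_{mn}$ belong to $L_2$, and that $\delta_{mn}$ is negligible for each $m$.

### A. Parzen Kernels

Let $A=\mathbb R^p$ and

$$K_n(x,u)=h_n^{-p}K\Big(\frac{x-u}{h_n}\Big),\qquad K(z)=\prod_{i=1}^pH(z^{(i)}).$$

Here $h_n>0$, the function $H$ is bounded, and for some integer $s\ge1$

$$\int H(y)\,dy=1,\qquad \int y^jH(y)\,dy=0\ \ (0<j<s),\qquad \int|y^sH(y)|\,dy<\infty. \tag{10}$$

Let $D_{mn}$ be the sum of the squared $L_2$ norms of the weak partial derivatives of $f_{mn}$ of order $s$.

*Corollary 1:* Let $p_{mn}^2h_n^{2s}D_{mn}$ be negligible for each $m$. The PNN is weakly asymptotically optimal if $a_nh_n^{-p}\to0$, and strongly so if $\sum_n a_n^2h_n^{-p}<\infty$.

### B. Orthogonal Series

Let $g_0,g_1,\dots$ be a complete orthonormal system on an interval, with $|g_j|\le G_j$, and let $A$ be the $p$-fold product of that interval. Put

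$$K_n(x,u)=\prod_{i=1}^p\sum_{j=0}^{q(n)}g_j(x^{(i)})g_j(u^{(i)}),\qquad \kappa_n=\Big(\sum_{j=0}^{q(n)}G_j^2\Big)^p.$$

The kernel $K_n$ defines an orthogonal projection $\Pi_n$ in $L_2(A)$. Write $S_{mn}=\|\Pi_nf_{mn}-f_{mn}\|^2$.

*Corollary 2:* Let $p_{mn}^2S_{mn}$ be negligible for each $m$. The PNN is weakly asymptotically optimal if $a_n\kappa_n\to0$, and strongly so if $\sum_n a_n^2\kappa_n<\infty$.

*Remark 2:* Corollaries 3–6 of [8] follow from these two corollaries and the inequality

$$a_n^2\delta_{mn}\le2(p_{m,n+1}-p_{mn})^2\|f_{mn}\|^2+2p_{m,n+1}^2\|f_{m,n+1}-f_{mn}\|^2.$$

We read those statements as their proofs in [8] require. Condition (L) is in force in all four, and the prior in [8, (92), (96)] is $p_{m,n+1}$.

## VI. Nonstationarity of the "Movable Argument" Type

Let $A=\mathbb R$, let the priors be constant in time, and let

$$f_{mn}(x)=f_m(x-n^{t_m}),\qquad 0<t_m\le t<1,$$

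where the fixed densities $f_m$ and their weak derivatives $f_m'$ belong to $L_2$.

*Corollary 3:* Take $a_n=n^{-a}$ with $0<a<1-t$.

i) Use a Parzen kernel satisfying (10), with $h_n=n^{-\gamma}$ and $\gamma>0$. The PNN is weakly asymptotically optimal if $\gamma<a$, and strongly so if $\gamma<2a-1$.

ii) Suppose also that $xf_m(x)\in L_2$. Use the Hermite functions, with $q(n)=\lfloor n^Q\rfloor$ and $Q>2t$. The PNN is weakly asymptotically optimal if $5Q/6<a$, and strongly so if $5Q/6<2a-1$.

Table I lists the values of $t$ for which such parameters exist. The entries from [8, Table V] assume two derivatives, whereas ours assume one. In [8, (123)], the value $3/8$ is approached only as the number of derivatives tends to infinity.

**TABLE I. Sufficient conditions on the exponent $t$**

| Kernel | Weak, [8] | Weak, here | Strong, [8] | Strong, here |
|---|---|---|---|---|
| Parzen | $t<1$ | $t<1$ | $t<1/7$ | $t<1/2$ |
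| Hermite | $t<1/11$ | $t<3/8$ | not obtained | $t<3/11$ |

## VII. Summary and Discussion

The simplification comes from the choice of center. In [8], the estimate $\widehat R_n$ is compared with $r_n$, the mean of its latest input. The motion of $r_n$ must then be carried through the probabilistic argument. Bounding that motion produces the last three terms of [8, (125)] and the extra factor $a_n^{-2}$ on the bias.

When $\widehat R_n$ is compared with $E\widehat R_n$, the target drops out of the random part. The conditional inequality and the stochastic convergence lemma give way to convexity, the identity (13) below, and a telescoping sum. The passage to classification is a single pointwise inequality. Since (9) is affine in $J_n$, it serves both kinds of optimality at once.

For a measure of the economy, note that Theorem 2 contains Kolmogorov's strong law for independent variables with $\sum_n n^{-2}\operatorname{var}Y_n<\infty$. To see this, take $A=[0,1]$, uniform $X_n$, $K_n\equiv1$, $a_n=1/n$, and centered $Y_n$ independent of $X_n$. The usual proof of that special case uses a maximal inequality, the convergence of a random series, and Kronecker's lemma. The proof below needs only the first of these, derived on the spot, and Lemma 1.

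The estimates of the speed of convergence in [8, Theorems 3 and 5] are separate results and are not considered here.

## Appendix

The first four proofs constitute the complete proof of the main theorem.

### Proof of Lemma 1

Take $l$ so large that $a_n\le1$ and all the assumptions hold for $n\ge l$. Induction on $n\ge l$ gives

$$x_n\le x_l\prod_{i=l+1}^n(1-a_i)+\sup_{i>l}c_i'+\sum_{i=l+1}^na_ic_i''.$$

The product tends to zero because $\sum a_i=\infty$. Let $n\to\infty$ and then $l\to\infty$. ■

### Proof of Theorems 1 and 2

In both theorems $a_nv_n$ is negligible. Put

$$B_n=E\widehat R_n-R_{n+1},\qquad N_n=\widehat R_n-E\widehat R_n.$$

We consider only indices so large that $a_n\le1$ and that $v_n$ and $\|B_n\|^2+E\|N_n\|^2=EI_{n,1}$ are finite. By (2),

$$B_n=(1-a_n)B_{n-1}+a_n\Big[r_n-R_n-\frac{R_{n+1}-R_n}{a_n}\Big], \tag{11}$$

$$N_n=(1-a_n)N_{n-1}+a_n(Z_n-r_n). \tag{12}$$

*The deterministic part.* By (11) and the convexity of $\|\cdot\|^2$,

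$$\|B_n\|^2\le(1-a_n)\|B_{n-1}\|^2+2a_n(\beta_n+\delta_n),$$

so $\|B_n\|\to0$ by Lemma 1. Also $\|R_{n+1}-R_n\|^2=a_n^2\delta_n\to0$, whence $\|R_{n+1}-R_{n+k}\|\to0$ for fixed $k$. In the bound

$$I_{n,k}\le2\|N_n\|^2+2\|B_n+R_{n+1}-R_{n+k}\|^2,$$

the last term is therefore deterministic and tends to zero. Only $N_n$ remains to be treated.

*The random part.* Let $U$ be an event determined by the first $n-1$ pairs. Take squared norms in (12), multiply by $\mathbf 1_U$, and take expectations. The cross term vanishes by Fubini's theorem, because $Z_n(x)-r_n(x)$ is centered and independent of $\mathbf 1_UN_{n-1}(x)$. Thus

$$E\,\mathbf 1_U\|N_n\|^2=(1-a_n)^2E\,\mathbf 1_U\|N_{n-1}\|^2+P(U)\,a_n^2v_n. \tag{13}$$

Take for $U$ the sure event and use $(1-a_n)^2\le1-a_n$. Lemma 1 gives $E\|N_n\|^2\to0$, which proves Theorem 1.

Next fix $\eta>0$ and a large $l$, and let $U_n=\{\|N_i\|^2\le\eta\text{ for all }l\le i\le n\}$. For $n>l$, identity (13) with $U=U_{n-1}$ gives

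$$\eta P(U_{n-1}\setminus U_n)+E\,\mathbf 1_{U_n}\|N_n\|^2\le E\,\mathbf 1_{U_{n-1}}\|N_n\|^2\le E\,\mathbf 1_{U_{n-1}}\|N_{n-1}\|^2+a_n^2v_n.$$

Add these inequalities to $\eta P(U_l^c)+E\,\mathbf 1_{U_l}\|N_l\|^2\le E\|N_l\|^2$. The expectations telescope, leaving

$$\eta\,P\Big(\sup_{n\ge l}\|N_n\|^2>\eta\Big)\le E\|N_l\|^2+\sum_{n>l}a_n^2v_n.$$

Under the assumptions of Theorem 2, the right side tends to zero as $l\to\infty$. Since $\eta$ is arbitrary, $\|N_n\|\to0$ with probability one. ■

### Proof of Theorem 3

Write $d_m=d_{m,n+k}$ and $e_m=\widehat d_{mn}-d_m$. At a point $x$, let $i$ be a class maximizing $d_m(x)$, let $j=\widehat\varphi_n(x)$, and put $\rho(x)=d_i(x)-d_j(x)$. Then $0\le\rho\le f_{n+k}$, and $\Delta_n=\int\rho$ by (6).

Since $\widehat d_{jn}\ge\widehat d_{in}$ at $x$, we have $\rho\le e_j-e_i$ there. Hence $\rho^2\le2\sum_me_m^2$, the case $i=j$ being trivial. Moreover, either $\rho\le\lambda$ or $\rho\le\rho^2/\lambda$. At every point, therefore,

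$$\rho\le f_{n+k}\mathbf 1_{A\setminus\chi_n}+\lambda\mathbf 1_{\chi_n}+\frac2\lambda\sum_me_m^2.$$

Integration gives (9).

If $EJ_n\to0$, then $\limsup E\Delta_n\le\varepsilon+C\lambda$. On the event $\{J_n\to0\}$, the same bound holds for $\limsup\Delta_n$. In both cases let $\lambda\to0$ and then $\varepsilon\to0$. ■

### Proof of Theorem 4

Apply Theorem 1 in case A, and Theorem 2 in case B, to each of the $M$ classes. This gives $EJ_n\to0$, or $J_n\to0$ with probability one, and Theorem 3 applies. The last assertion follows from Remark 1. ■

### Proof of Corollaries 1 and 2

For any kernel,

$$r_{mn}(x)=\int K_n(x,u)d_{mn}(u)\,du,\qquad v_{mn}\le\sup_u\|K_n(\cdot,u)\|^2.$$

For the Parzen kernel, the supremum is $h_n^{-p}\|K\|^2$, which is finite because $K$ is bounded and integrable. Further,

$$r_{mn}(x)-d_{mn}(x)=p_{mn}\int K(z)\big[f_{mn}(x-h_nz)-f_{mn}(x)\big]\,dz.$$

Expand the bracket by Taylor's formula. The terms of degrees $1,\dots,s-1$ integrate to zero by (10). The remainder is

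$$\frac{(-h_n)^s}{(s-1)!}\int_0^1(1-\theta)^{s-1}\big((z\cdot\nabla)^sf_{mn}\big)(x-\theta h_nz)\,d\theta,$$

and its $L_2$ norm in $x$ is at most $\text{const}\cdot h_n^s|z|^sD_{mn}^{1/2}$. Minkowski's inequality now gives $\beta_{mn}\le\text{const}\cdot p_{mn}^2h_n^{2s}D_{mn}$.

For the series kernel, orthonormality gives $\|K_n(\cdot,u)\|^2=K_n(u,u)\le\kappa_n$. Also $r_{mn}=\Pi_nd_{mn}$, so $\beta_{mn}=p_{mn}^2S_{mn}$. Theorem 4 yields both corollaries. ■

### Proof of Corollary 3

For (L), let $\chi_n$ be the union of $M$ intervals of a fixed large length centered at the points $(n+k)^{t_m}$. From $\|f(\cdot-c)-f\|\le|c|\,\|f'\|$ we obtain $\delta_{mn}=O(n^{2(a+t-1)})\to0$.

Part i) is Corollary 1 with $s=1$, since $D_{mn}=\|f_m'\|^2$ does not depend on $n$.

For ii) we use two classical properties of the orthonormal Hermite functions [11]:

$$|g_j|\le\text{const}\cdot(j+1)^{-1/12},\qquad xg_{j+1}+g_{j+1}'=\sqrt{2(j+1)}\,g_j.$$

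The first gives $\kappa_n=O(n^{5Q/6})$. As in Walter [13], the second and an integration by parts give

$$\int(xf_{mn}-f_{mn}')\,g_{j+1}\,dx=\sqrt{2(j+1)}\int f_{mn}\,g_j\,dx.$$

By Bessel's inequality,

$$S_{mn}\le\frac{\|xf_{mn}-f_{mn}'\|^2}{2(q(n)+2)}\le\frac{\big(\|xf_m\|+n^t\|f_m\|+\|f_m'\|\big)^2}{2(q(n)+2)}=O(n^{2t-Q})\to0.$$

Corollary 2 completes the proof. ■
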